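\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ua}{\mathcal{U}_{\mathrm{a}}}
\newcommand{\Us}{\mathcal{U}_{\mathrm{s}}}
\numberwithin{equation}{section}

\begin{document}

\title{Risk Attitude and the Extensions of\\ Feldman's Two-armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Feldman's Bernoulli bandit the success probabilities $(p,q)$ equal $(\alpha,\beta)$ or $(\beta,\alpha)$, and the myopic strategy is optimal for every nondecreasing utility. We ask which other sets of hypotheses support a prior under which it is optimal, from every state and at every horizon, for all risk-averse players. For a compact set that avoids the diagonal and allows either arm to be the better one, this happens if and only if the set contains a Feldman pair maximizing both $pq$ and $(1-p)(1-q)$. Such sets can have interior points. For risk-seeking players, the set must consist of Feldman pairs lying on one explicit curve. As an application, we extend Kelley's theorem on expected payoffs from two hypotheses to any finite number, apart from explicitly described exceptional configurations.
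\end{abstract}

\section{Introduction}

In a bandit problem a player chooses repeatedly among arms whose payoff laws are unknown, so each choice yields both a payoff and information. The \emph{myopic strategy} ignores the information and takes the arm with the larger posterior mean. It is easy to use, but it is rarely optimal.

The classical exception is due to Feldman \cite{Feldman}. In its Bernoulli form, the arms $X$ and $Y$ have success probabilities $p$ and $q$, and for given $0<\beta<\alpha<1$ there are two hypotheses:
\begin{equation}\label{pair}
H_1:\ (p,q)=(\alpha,\beta),\qquad H_2:\ (p,q)=(\beta,\alpha).
\end{equation}
We call these two points a \emph{mirror pair}. Feldman proved that the myopic strategy maximizes the expected number of wins, after Bradt, Johnson and Karlin \cite{BJK} had settled the case $\alpha+\beta=1$. Rodman \cite{Rodman} allowed more arms. Kelley \cite{Kelley} considered two arbitrary hypotheses $(a,b)$ and $(c,d)$. When $a>b$ and $c<d$, his theorem says that the myopic strategy maximizes the expected number of wins for all priors and horizons if and only if
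\begin{equation}\label{kelley}
(c,d)=(b,a)\qquad\text{or}\qquad a+b=c+d=1.
\end{equation}
For larger sets of hypotheses, the closest classification is that of Slivkins, Xu and Zuo \cite{SXZ}. It determines when a greedy algorithm has sublinear regret, which is much weaker than exact optimality.

Chen, Lin and Zhang \cite{CLZ} brought general utility functions into Feldman's model. They showed that under \eqref{pair} the myopic strategy is optimal for every nondecreasing utility of the number of wins, as Nouiehed and Ross \cite{NR} had conjectured. In this model, then, the player's attitude to risk plays no role. This suggests a question. \emph{Which sets of hypotheses can replace Feldman's two if the myopic strategy is to suit all risk-averse players, and is the answer the same for risk-seeking players?}

We answer this question for every compact set $K\subset(0,1)^2$ that avoids the diagonal and has points on both sides of it. Write $\bar t=1-t$. Some prior with support $K$ makes the myopic strategy optimal for all risk-averse players if and only if
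\begin{equation}\label{condA}
\begin{gathered}
K\text{ contains a mirror pair }(\alpha,\beta),(\beta,\alpha)\text{ such that}\\
pq\le\alpha\beta\ \text{ and }\ \bar p\,\bar q\le\bar\alpha\bar\beta\quad\text{for all }(p,q)\in K.
\end{gathered}\tag{A}
\end{equation}
In words, one mirror pair must maximize both the chance that the two arms win together and the chance that they lose together. For risk-seeking players the condition is
\begin{equation}\label{condS}
\begin{gathered}
K\text{ is a union of mirror pairs, and for some }\gamma\in(0,1),\\
p^\gamma\bar p^{\,1-\gamma}=q^\gamma\bar q^{\,1-\gamma}\quad\text{for all }(p,q)\in K.
\end{gathered}\tag{S}
\end{equation}
Condition \eqref{condA} allows two-dimensional sets, while \eqref{condS} confines $K$ to a curve. For instance, no set of three hypotheses suits all risk-seeking players, but many suit all risk-averse ones.

For necessity, we take limits of posteriors to reduce the problem to two hypotheses, and then study the boundary between the data that favor $X$ and the data that favor $Y$. For sufficiency, we write the advantage of an arm as a sum over paths and cut each path at its last change of arm. Concavity is needed only to control the final run.

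Section~\ref{sec:prelim} sets up the model and collects some elementary facts. Section~\ref{sec:main} gives the path formula, proves the two classifications, and derives two corollaries for finite sets of hypotheses.

\section{Preliminaries}\label{sec:prelim}

A \emph{prior} is a nonzero finite measure $\mu$ on $(0,1)^2$; its normalization is immaterial. Given $(p,q)$, the trials are independent, and a trial is won with probability $p$ on $X$ and $q$ on $Y$.

A \emph{record} $u=(s,f)$ consists of $s$ wins and $f$ losses. We write $|u|=s+f$ and $t^u=t^s\bar t^{\,f}$. A \emph{state} $h=(u,v)\in\mathbb N^4$ lists the records of $X$ and $Y$. It contains $|h|$ trials, of which $W(h)$ are wins. Put
\[
L_h(p,q)=p^uq^v,\qquad m(h)=\int(p-q)L_h\,\ud\mu .
\]
The posterior $\mu_h$ is the probability measure proportional to $L_h\mu$. The myopic choice is $X$ if $m(h)>0$ and $Y$ if $m(h)<0$.

A \emph{rule} $\theta$ assigns an arm to each state, and so divides the states into \emph{$X$-states} and \emph{$Y$-states}. Given a horizon $n$ and a utility $\varphi:\mathbb N\to\mathbb R$, the player receives $\varphi(W(h))$ on reaching a state $h$ with $|h|=n$. A rule is \emph{optimal} if, from every starting state with fewer than $n$ trials, no strategy has larger expected utility. We consider three classes of utilities:
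\begin{itemize}
\item $\Ua$, the nondecreasing concave functions (risk-averse players);
\item $\Us$, the nondecreasing convex functions (risk-seeking players);
\item $\U_0=\Ua\cap\Us$, the nondecreasing affine functions (risk-neutral players).
\end{itemize}
For such a class $\U$, we call $\mu$ \emph{$\U$-myopic} if a single rule is optimal for all $n$ and all $\varphi\in\U$. Taking $n=|h|+1$ and $\varphi(k)=k$ shows that this rule makes the myopic choice whenever $m(h)\ne0$.

Throughout, $K\subset(0,1)^2$ is compact and disjoint from the diagonal, and the compact sets $K_X=K\cap\{p>q\}$ and $K_Y=K\cap\{p<q\}$ are nonempty.

\medskip
\noindent{\bf Problem.} Determine the sets $K$ that are the support of a $\U$-myopic prior.

\begin{rem}
Mass on the diagonal contributes equally to all strategies. If all remaining mass lies on one side of the diagonal, it is optimal always to play the same arm. Our assumptions therefore lose nothing for finite sets of hypotheses. Optimality from every state is the counterpart of the requirement in \cite{CLZ} that optimality hold for every initial belief and fund.
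\end{rem}

For $0<\beta<\alpha<1$, put
\[
\lambda(\alpha,\beta)=\log\frac{\alpha\bar\beta}{\beta\bar\alpha},\qquad
\gamma(\alpha,\beta)=\frac{\log(\bar\beta/\bar\alpha)}{\lambda(\alpha,\beta)} .
\]
We call $\gamma$ the \emph{level} of the mirror pair. It is the unique solution of $\alpha^\gamma\bar\alpha^{1-\gamma}=\beta^\gamma\bar\beta^{1-\gamma}$. For a record $u=(s,f)$,
\begin{equation}\label{score}
\alpha^u/\beta^u=e^{\lambda z(u)},\qquad\text{where } z(u)=\bar\gamma s-\gamma f .
\end{equation}
We shall use the following case of the main theorem of \cite{CLZ}.

\begin{thm}[Chen, Lin and Zhang]\label{thm:CLZ}
Let $\mu_0=A\delta_{(\alpha,\beta)}+B\delta_{(\beta,\alpha)}$ with $A,B>0$ and $\beta<\alpha$. The rule that plays $X$ exactly when the posterior odds
\begin{equation}\label{odds}
O(h)=\frac AB\,e^{\lambda(z(u)-z(v))}
\end{equation}
are at least $1$ is optimal for every horizon and every nondecreasing utility.
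\end{thm}

We call this rule \emph{Feldman's rule} for $\mu_0$. The \emph{shadow} of the mirror pair is the set
\[
\{(p,q)\in(0,1)^2:\ pq\le\alpha\beta,\ \bar p\,\bar q\le\bar\alpha\bar\beta\}.
\]
It consists of two wedges that open from the pair towards the corners $(1,0)$ and $(0,1)$. Condition \eqref{condA} says that $K$ lies in the shadow of one of its own mirror pairs. That pair is unique, because $pq$ and $\bar p\,\bar q$ determine $\{p,q\}$.

\begin{lem}\label{lem:elem}
1) The level $\gamma(\alpha,\beta)$ lies in $(\beta,\alpha)$ and is strictly increasing in $\beta$.

2) Among mirror pairs of one level, $\alpha\beta$ and $\bar\alpha\bar\beta$ are decreasing functions of $\lambda$.

3) Every point $(p,q)$ of the shadow, other than the two points of the pair, satisfies $\min(p,q)<\beta<\alpha<\max(p,q)$.
\end{lem}

\begin{proof}
1) The level is the mean of the density proportional to $1/(t\bar t)$ on $[\beta,\alpha]$.

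2) Solving $\alpha/\beta=e^{\bar\gamma\lambda}$ and $\bar\beta/\bar\alpha=e^{\gamma\lambda}$ gives
\[
\sqrt{\alpha\beta}=\frac{\sinh(\gamma\lambda/2)}{\sinh(\lambda/2)},\qquad
\sqrt{\bar\alpha\bar\beta}=\frac{\sinh(\bar\gamma\lambda/2)}{\sinh(\lambda/2)} .
\]
Both decrease in $\lambda$, since $t\coth t$ increases on $(0,\infty)$.

3) The affine function $t\mapsto(t-p)(t-q)-(t-\alpha)(t-\beta)$ is nonpositive at $0$ and $1$ and is not identically zero. It is therefore negative at $\alpha$ and $\beta$, so these lie strictly between $p$ and $q$.
\end{proof}

\begin{lem}\label{lem:closed}
Posteriors of a $\U$-myopic prior are $\U$-myopic. So are weak limits of $\U$-myopic probability measures on $K$.
\end{lem}

\begin{proof}
Given $\varphi\in\U$, extend $k\mapsto\varphi(k-W(h))$ to $k<W(h)$ with slope $\varphi(1)-\varphi(0)$. The result belongs to $\U$, which proves the first assertion.

For the second, fix a state. One of the two arms is chosen there by the optimal rules of infinitely many terms of the sequence. For given $n$ and $\varphi$ there are finitely many deterministic strategies, and their expected utilities are weakly continuous in the prior. That arm is thus an optimal next move in the limit, for all $n$ and $\varphi$. Choosing such an arm at every state gives an optimal rule.
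\end{proof}

By the first assertion, we may start at any state and apply the utility to the number $S_r$ of wins in the next $r$ trials. To compare strategies, take independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, and let trial $i$ be won when $U_i$ is at most the success probability of the arm played. Then
\[
S_r\le S_r^*:=\#\{i\le r:\ U_i\le\max(p,q)\}.
\]
An optimal strategy minimizes the expectation of the nonnegative \emph{regret} $\varphi(S_r^*)-\varphi(S_r)$.

\section{Main results}\label{sec:main}

We begin with a dynamic programming identity. Fix $n$, $\varphi$ and a rule $\theta$. Let $V(h)$ be $\int L_h\,\ud\mu$ times the expected utility of following $\theta$ from $h$. For a function $G$ of the state, let $T_XG(h)$ be the sum of its values at the two states obtained from $h$ by adding a win or a loss on $X$. Define $T_Y$ in the same way, and put
\[
\Delta=T_XV-T_YV,\qquad \nabla\varphi(k)=\varphi(k+1)-\varphi(k).
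\]
A \emph{$\theta$-path} from $h$ is a sequence of states $h=h_0,h_1,\dots,h_l$ with $|h_l|=n-1$, in which each $h_i$, $i\ge1$, arises from $h_{i-1}$ by adding one outcome on the arm $\theta(h_i)$. Note that this is the arm chosen at the \emph{new} state. We write $e(\pi)$ for the last state of a path $\pi$.

The recursion behind the next lemma is classical. See \cite{Feldman,FvZ,Berry} for linear utility, and \cite{CLZ} for general utility under \eqref{pair}.

\begin{lem}\label{lem:path}
For $|h|<n$,
\begin{equation}\label{path}
\Delta(h)=\sum_\pi\nabla\varphi\bigl(W(e(\pi))\bigr)\,m(e(\pi)),
\end{equation}
where the sum runs over the $\theta$-paths from $h$. The rule is optimal if and only if $\Delta\ge0$ at its $X$-states and $\Delta\le0$ at its $Y$-states. In that case
\begin{equation}\label{rec}
\Delta(h)=T_X\Delta^+(h)-T_Y\Delta^-(h)\qquad\text{for }|h|<n-1 .
\end{equation}
\end{lem}

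\begin{proof}
For $|h|=n-1$, formula \eqref{path} is immediate. Let $I_X$ and $I_Y$ be the indicators of the $X$-states and $Y$-states. Before the horizon,
\[
V=T_YV+I_X\Delta=T_XV-I_Y\Delta .
\]
Since $T_X$ and $T_Y$ commute, we get $\Delta=T_X(I_X\Delta)+T_Y(I_Y\Delta)$ for $|h|<n-1$. Iteration gives \eqref{path}. The sign condition is Bellman's equation $V=\max(T_XV,T_YV)$. It implies $I_X\Delta=\Delta^+$ and $I_Y\Delta=-\Delta^-$, and hence \eqref{rec}.
\end{proof}

Our main results are the following.

\begin{thm}\label{thm:averse}
The set $K$ is the support of a $\Ua$-myopic prior if and only if \eqref{condA} holds.

If $K$ is finite and satisfies \eqref{condA}, then for almost every ratio of the two masses on the pair, all priors with sufficiently little mass on the rest of $K$ are $\Ua$-myopic.
\end{thm}

\begin{thm}\label{thm:seeking}
The set $K$ is the support of a $\Us$-myopic prior if and only if \eqref{condS} holds.
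\end{thm}

\begin{rem}\label{rem:example}
Here is an explicit case, verified after Lemma~\ref{lem:dom}. Let $\nu$ be \emph{any} probability measure on $\{pq\le2/9,\ \bar p\,\bar q\le2/9\}$, and let
\[
\mu=27\,\delta_{(2/3,\,1/3)}+18\,\delta_{(1/3,\,2/3)}+\nu .
\]
For every risk-averse player and every horizon, it is optimal to play the arm with the larger number of wins minus losses, and to play $X$ at a tie. The rule need not maximize the number of wins stochastically. If $\nu=\delta_{(1/10,\,9/10)}$ and $n$ is large, a player who wants to win all $n$ trials must start with $Y$.
\end{rem}

\begin{rem}
The theorems classify sets of hypotheses. They do not list all suitable priors on a given set, although Corollary~\ref{cor:rule} identifies the risk-averse rule for all of them when $K$ is finite. We do not treat sets that accumulate at the diagonal, or rules that are optimal only from the initial state.
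\end{rem}

The next four lemmas lead to necessity. We first consider two hypotheses. The prior is fixed and its posterior odds may be confined to a discrete set, so Kelley's theorem does not apply.

\begin{lem}\label{lem:two}
Let $\mu$ have support $\{P,Q\}$, where $P=(a,b)$, $Q=(c,d)$, $a>b$ and $c<d$. If $\mu$ is $\Ua$-myopic or $\Us$-myopic, then $(c,d)=(b,a)$.
\end{lem}

\begin{proof}
The odds $R(h)=\mu_h(P)/\mu_h(Q)$ take arbitrarily large and arbitrarily small values, so $m$ takes both signs.

\emph{Risk-averse case.} First, $b\ne d$. Otherwise trials on $Y$ do not change the posterior, and from a state with $m(h)<0$ the rule plays $Y$ forever, earning $b$ per trial on average. Testing $X$ for $\lfloor\sqrt r\rfloor$ of the next $r$ trials and then using the apparently better arm earns $\mu_h(P)a+\mu_h(Q)b-o(1)$ per trial, which is more. Likewise $a\ne c$.

Next we show that $a=d$. Suppose that $d<x<a$. Start at a state with $m(h)>0$, and use the utility $\min(S_r,xr)$. Under $Q$, any strategy beginning with $X$ has regret at least $1$ on the event $\{c<U_1\le d,\ S_r^*\le xr\}$, whose probability tends to $d-c$. Now consider playing $Y$ for $\lfloor\sqrt r\rfloor$ trials, deciding from their frequency whether $q=b$ or $q=d$, and then using the corresponding better arm. By Hoeffding's inequality, outside an event of probability $o(1/r)$ this strategy plays only $Y$ under $Q$ and reaches $xr$ wins under $P$. Its expected regret tends to zero. Thus $X$ is not optimal for large $r$, a contradiction. The case $a<d$ is symmetric.

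Write $x=a=d$. By symmetry it remains to exclude $b<c$. A win on $X$ or a loss on $Y$ now raises $R$, and the other two outcomes lower it. Fix $h=(u,v)$ with $m(h)>0$. By Lemma~\ref{lem:elem} we can choose $\rho$ with $\gamma(x,b)<\rho<\gamma(x,c)$. By \eqref{score}, a sufficiently long record $w=(s,f)$ with $s=\lfloor\rho|w|\rfloor$ satisfies
\[
m(u+w,v)<0,\qquad m(u,v+w)<0 .
\]
Let $w_j$ be the record of the first $j$ terms of the sequence consisting of $s$ wins followed by $f$ losses. As $j$ grows, $R(u+w-w_j,v+w_j)$ first falls and then rises. Therefore
\begin{equation}\label{mixed}
m(u+w-w_j,\,v+w_j)<0\qquad(0\le j\le|w|),
\end{equation}
and this remains true if some wins on $X$ are changed into losses.

Take $n=|h|+|w|+1$ and $\varphi(k)=\min(k,W(h)+s+1)$, and put $h_j=(u,v+w_j)$. By \eqref{rec}, $\Delta^+\le T_X\Delta^+$. Hence, for $j<|w|$,
\[
T_X\Delta^+(h_j)\le T_X^{|w|-j}\Delta^+(h_j)=0,
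\]
because each state in the last sum has either $\nabla\varphi=0$ or, by \eqref{mixed}, $m<0$. So \eqref{rec} gives $\Delta(h_j)\le-\Delta^-(h_{j+1})$. Since $\Delta(h_{|w|})=m(u,v+w)<0$, we obtain $\Delta(h)<0$. This is impossible at an $X$-state.

\emph{Risk-seeking case.} Let $h$ be an $X$-state and use the utility $(S_r-r+1)^+$. For some $i\ge1$, the rule wins all $r$ trials with probability $\int p^iq^{r-i}\,\ud\mu_h$. This must be at least $\int q^r\,\ud\mu_h$. Since $p^iq^{r-i}\le\frac irp^r+\frac{r-i}{r}q^r$, it follows that $\int(p^r-q^r)\,\ud\mu_h\ge0$, that is,
\[
R(h)(a^r-b^r)\ge d^r-c^r\qquad\text{for all }r\ge1 .
\]
Letting $r\to\infty$ gives $a\ge d$. By symmetry $a=d=x$, and then the same limit gives $R\ge1$ at every $X$-state. At $Y$-states, $m\le0$ gives $R\le(x-c)/(x-b)$.

Suppose that $b<c$. Then no state has $R$ strictly between $(x-c)/(x-b)$ and $1$. But one loss on each arm multiplies $R$ by $\bar b/\bar c$, and
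\[
1<\frac{1-b}{1-c}<\frac{x-b}{x-c}.
\]
Starting from a state with small $R$ and repeating this step, we must enter the forbidden interval. The case $b>c$ is symmetric.
\end{proof}

We now pass to long records. Put
\[
\iota(p,q)=(\log p,\ \log\bar p,\ \log q,\ \log\bar q),\qquad \ell_h(P)=\langle h,\iota(P)\rangle\quad(h\in\mathbb R^4),
\]
so that $\ell_h=\log L_h$ at states. Let $\Omega=(0,\infty)^4$ and
\[
F_K(h)=\max_{K_X}\ell_h-\max_{K_Y}\ell_h .
\]
This function is continuous and positively homogeneous. We need four facts about it.

\begin{enumerate}
\item[(F1)] Let $\mu$ have support $K$, and let $h_N$ be states with $h_N/N\to h$. By Laplace's principle, $N^{-1}\log(\mu_{h_N}(K_X)/\mu_{h_N}(K_Y))\to F_K(h)$, and every limit point of $\mu_{h_N}$ is carried by the maximizers of $\ell_h$ on $K$.

\item[(F2)] If these maximizers are exactly two points $P\in K_X$ and $Q\in K_Y$, then $F_K$ is differentiable at $h$ with gradient $\iota(P)-\iota(Q)$. We call $P$ and $Q$ \emph{adjacent} if this happens for some $h\in\Omega$.

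\item[(F3)] The set $E_K$ of those $h$ with at least three maximizers has zero three-dimensional Hausdorff measure. Indeed, for a finite convex function on $\mathbb R^4$, the points where the subdifferential has dimension at least two form a set of $\sigma$-finite two-dimensional measure \cite{AK,ACC}. Apply this to $h\mapsto\max_K\ell_h$. No three points of $\iota(K)$ are collinear, since the curve $(\log t,\log\bar t)$ is strictly convex.

\item[(F4)] A point $(p,q)\in K$ is the unique maximizer for $h=(p,\bar p,q,\bar q)$. Hence $F_K$ takes both signs on $\Omega$. Moreover, if $(p,q)$ is one of the maximizers for some $h$, it becomes the only one after any positive multiple of $(p,\bar p,q,\bar q)$ is added to $h$. Hence $F_K$ takes both signs arbitrarily near each of its zeros.
\end{enumerate}

\begin{lem}\label{lem:adj}
If $K$ is the support of a $\U$-myopic prior $\mu$, then every adjacent pair $\{P,Q\}$ is also the support of a $\U$-myopic prior.
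\end{lem}

\begin{proof}
Take $h$ as in (F2), and put $g=\iota(P)-\iota(Q)$. For small $\varepsilon>0$,
\[
F_K(h-\varepsilon g)<0<F_K(h+\varepsilon g).
\]
Follow the states $\lfloor N(h+tg)\rfloor$ as $t$ runs from $-\varepsilon$ to $\varepsilon$. For large $N$, the posterior log-odds of $K_X$ against $K_Y$ change sign, by (F1). Their jumps are bounded by a constant $C$ depending only on $K$, since $K$ is compact in $(0,1)^2$. At one of these states they therefore lie in $[-C,C]$.

Letting $\varepsilon\to0$ slowly, we obtain such states $h_N$ with $h_N/N\to h$. Any limit point of $\mu_{h_N}$ has support $\{P,Q\}$, and it is $\U$-myopic by Lemma~\ref{lem:closed}.
\end{proof}

\begin{lem}\label{lem:flat}
Suppose that every adjacent pair is a mirror pair. Then, for some nonzero $y\in\mathbb R^2$, the function $F_K$ vanishes on
\[
\Pi_y=\{(u,v)\in\Omega:\ u-v=ty\text{ for some }t>0\}.
\]
\end{lem}

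\begin{proof}
We claim that the sign of $F_K(u,v)$ on $\Omega$ depends only on $u-v$. Suppose that $h$ and $h+(w,w)$ lie in $\Omega$, where $w\in\mathbb R^2$, and that
\[
F_K(h)>0\ge F_K(h+(w,w)).
\]
By (F4), a small change of $h$ makes both inequalities strict. They remain strict when $(w,w)$ is replaced by $g=(w,w)+(\varepsilon,0,0,0)$ with small $\varepsilon>0$. By (F3), almost every line parallel to $g$ misses $E_K$. After another small change of $h$, the segment from $h$ to $h+g$ misses $E_K$.

At the first zero of $F_K$ on this segment, the maximizers form an adjacent pair, hence a mirror pair $(\alpha,\beta),(\beta,\alpha)$ with $\beta<\alpha$. By (F2), the derivative of $F_K$ along $g$ is then $\varepsilon\log(\alpha/\beta)>0$. This is impossible, because $F_K$ is positive before that zero. The same argument with the arms exchanged completes the proof of the claim.

The set $\Omega\setminus\{u=v\}$ is connected, and $F_K$ takes both signs on it. So $F_K$ has a zero $(u_0,v_0)$ with $y=u_0-v_0\ne0$. The claim and homogeneity finish the proof.
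\end{proof}

\begin{lem}\label{lem:shadow}
If $F_K$ vanishes on $\Pi_y$ for some $y\ne0$, then $K$ satisfies \eqref{condA} with a pair of level $y_1/(y_1+y_2)$.
\end{lem}

\begin{proof}
The set $\Pi_y$ is relatively open in the hyperplane spanned by $(y,0)$ and the vectors $(w,w)$. By (F3), $\Pi_y\setminus E_K$ is dense in $\Pi_y$. At a point of this dense set there are exactly two maximizers, $P\in K_X$ and $Q\in K_Y$. By (F2), $\iota(P)-\iota(Q)$ is orthogonal to the hyperplane.

Orthogonality to the vectors $(w,w)$ says that $P$ and $Q$ have the same values of $pq$ and $\bar p\,\bar q$. So they form a mirror pair. Orthogonality to $(y,0)$ says that its level satisfies $\bar\gamma y_1=\gamma y_2$. Thus $y_1+y_2\ne0$ and $\gamma=y_1/(y_1+y_2)$.

Let $K'$ be the union of all mirror pairs of this level contained in $K$. It is compact, and we have shown that $\max_K\ell_h=\max_{K'}\ell_h$ on a dense subset of $\Pi_y$. The equality extends to the closure of $\Pi_y$, which contains $(1,0,1,0)$ and $(0,1,0,1)$. Hence the maxima of $pq$ and $\bar p\,\bar q$ over $K$ are attained in $K'$. By Lemma~\ref{lem:elem}, the pair in $K'$ with the smallest $\lambda$ attains both.
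\end{proof}

We turn to sufficiency. Fix $\mu_0=A\delta_{(\alpha,\beta)}+B\delta_{(\beta,\alpha)}$, with odds $O$ given by \eqref{odds}. Let $\chi$ be the probability that the record $u$ of an infinite Bernoulli$(\alpha)$ sequence always satisfies $z(u)\ge0$. It is positive because $\alpha>\gamma$. Put $\kappa=\alpha\chi(\alpha-\beta)$. For a state with $O(h)>1$, define
\[
\sigma(h)=\min\{O(h')-1:\ h'\le h\text{ coordinatewise},\ O(h')>1\}.
\]

\begin{lem}\label{lem:slack}
Suppose that $O(h)\ne1$ at every state, and let $\theta$ be Feldman's rule for $\mu_0$. Let $\nu$ be a finite measure on the shadow such that
\begin{equation}\label{small}
\int_{\{p<q\}}L_h\,\ud\nu\le\kappa B\,\sigma(h)\,L_h(\beta,\alpha)\qquad\text{at every $X$-state }h,
\end{equation}
and such that the corresponding condition with the arms exchanged holds at every $Y$-state. Then $\theta$ is optimal under $\mu_0+\nu$ for all $n$ and all $\varphi\in\Ua$.
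\end{lem}

\begin{proof}
By Lemma~\ref{lem:path} and symmetry, it suffices to show that $\Delta(h)\ge0$ at an $X$-state $h$. Since the rule is fixed, \eqref{path} is linear in the prior.

We first bound the contribution of $\mu_0$. For $1\le t\le O(h)$, replace $B$ by $tB$. Let $\theta_t$ be Feldman's rule for the resulting two-point prior, and let $D(t)$ be the corresponding value of $\Delta(h)$. By Theorem~\ref{thm:CLZ}, $D(t)$ is a difference of optimal values, so it is continuous in $t$. At $t=O(h)$ the posterior at $h$ is symmetric, so $D(O(h))=0$. Outside a finite set of $t$, the rule $\theta_t$ is locally constant in $t$ on the states before the horizon, and \eqref{path} gives
\begin{equation}\label{slope}
-D'(t)=(\alpha-\beta)B\sum_{\theta_t\text{-paths }\pi}\nabla\varphi\bigl(W(e(\pi))\bigr)L_{e(\pi)}(\beta,\alpha).
\end{equation}
All terms are nonnegative. Let $\pi$ be a $\theta$-path from $h$, and let $h^*$ be its last $X$-state. Then $1+\sigma(h^*)\le O(h)$. For $1\le t<1+\sigma(h^*)$, the rules $\theta_t$ and $\theta$ agree along $\pi$, so $\pi$ is a $\theta_t$-path. Integrating \eqref{slope}, we get
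\begin{equation}\label{margin}
D(1)\ge(\alpha-\beta)B\sum_{\theta\text{-paths }\pi}\sigma(h^*)\,\nabla\varphi\bigl(W(e(\pi))\bigr)L_{e(\pi)}(\beta,\alpha).
\end{equation}

Now group the $\theta$-paths by their initial segment up to $h^*$. Within a group, the remaining $l=n-1-|h^*|$ steps are all on $Y$. Their outcomes range over the nonempty set $\mathcal A\subset\{0,1\}^l$ of sequences that visit only $Y$-states. Let $P_q$ and $E_q$ refer to $l$ Bernoulli$(q)$ trials with sum $S$, and put
\[
G(q)=E_q\bigl[\nabla\varphi(W(h^*)+S);\ \mathcal A\bigr].
\]
If $l\ge1$, a first win on $Y$ must lead to a $Y$-state, since a loss does not. Thus $\mathcal A$ contains every sequence consisting of a win followed by outcomes whose record keeps $z\ge0$. It follows that $P_\alpha(\mathcal A)\ge\alpha\chi$, and this also holds for $l=0$.

The conditional laws of $S$ given $\mathcal A$ form an exponential family with parameter $\log(q/\bar q)$, so they increase stochastically with $q$. By concavity, $\nabla\varphi$ is nonincreasing. Therefore, for $q\ge\alpha$,
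\begin{equation}\label{concave}
G(q)\le\frac{G(q)}{P_q(\mathcal A)}\le\frac{G(\alpha)}{P_\alpha(\mathcal A)}\le\frac{G(\alpha)}{\alpha\chi}.
\end{equation}
The part of $\nu$ on $\{p>q\}$ contributes nonnegatively to \eqref{path}. On the other part we have $q\ge\alpha$, by Lemma~\ref{lem:elem}, and $q-p\le1$. Combining \eqref{margin} and \eqref{concave}, we obtain
\[
\Delta(h)\ge\sum_{\text{groups}}\frac{G(\alpha)}{\alpha\chi}
\Bigl[\kappa B\,\sigma(h^*)L_{h^*}(\beta,\alpha)-\int_{\{p<q\}}L_{h^*}\,\ud\nu\Bigr]\ge0 .\qedhere
\]
\end{proof}

Let $\Gamma(h)$ be the smaller of the total number of wins and the total number of losses in $h$. It is nondecreasing in $h$.

\begin{lem}\label{lem:dom}
Let $P=(p,q)\ne(\beta,\alpha)$ be a point of the shadow with $p<q$. There is $\delta>0$ such that
\[
L_h(P)\le e^{-\delta\Gamma(h)}L_h(\beta,\alpha)\qquad\text{whenever }z(u)\ge z(v).
\]
\end{lem}

\begin{proof}
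The cone $\{h\in[0,\infty)^4:z(u)\ge z(v)\}$ is generated by
\[
(1,0,0,0),\ (0,0,0,1),\ (\gamma,\bar\gamma,0,0),\ (0,0,\gamma,\bar\gamma),\ (1,0,1,0),\ (0,1,0,1).
\]
Consider the linear form $\psi(h)=\ell_h(P)-\ell_h(\beta,\alpha)$. It is negative on the first four generators, because $p<\beta<\gamma<\alpha<q$ and $t^\gamma\bar t^{\,\bar\gamma}$ is strictly unimodal with mode $\gamma$. On the last two it equals $\log(pq/\alpha\beta)$ and $\log(\bar p\,\bar q/\bar\alpha\bar\beta)$. These numbers are nonpositive and not both zero.

If the first is negative, then for small $\delta$ we have $\psi\le-\delta W$ on all six generators, and hence on the cone. If the second is negative, the same holds with losses in place of wins.
\end{proof}

These two lemmas justify Remark~\ref{rem:example}. There $\gamma=\chi=1/2$ and $\kappa=1/9$. At $X$-states we have $z(u)\ge z(v)$ and $O\ge3/2$, so $\kappa B\sigma\ge\frac19\cdot18\cdot\frac12=1$. At $Y$-states we have $z(v)>z(u)$ and $1/O\ge4/3$, and the corresponding constant is at least $\frac19\cdot27\cdot\frac13=1$.

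\begin{proof}[Proof of Theorem \ref{thm:averse}]
Suppose that $K$ is the support of a $\Ua$-myopic prior. By Lemmas~\ref{lem:adj} and~\ref{lem:two}, every adjacent pair is a mirror pair. Lemmas~\ref{lem:flat} and~\ref{lem:shadow} then give \eqref{condA}.

Conversely, assume \eqref{condA}, and place masses $A$ and $B$ on the pair. If $u-v=(i,j)$, then
\[
\log O(h)=\log(A/B)+\lambda(\bar\gamma i-\gamma j),\qquad \min(|i|,|j|)\le\Gamma(h).
\]
Let $\log(A/B)$ range over a bounded interval. The number of pairs $(i,j)$ with $\min(|i|,|j|)=k$ that can give $|\log O|\le1$ is bounded uniformly in $k$. By the Borel--Cantelli lemma, for almost every $A/B$ only finitely many pairs give $|\log O|<(1+k)^{-2}$, and none gives zero. Fix such a ratio. Then for some $c_0>0$,
\[
|\log O(h)|\ge c_0(1+\Gamma(h))^{-2}\qquad\text{for all }h.
\]
Since $\Gamma$ is nondecreasing, also $\sigma(h)\ge c_0(1+\Gamma(h))^{-2}$.

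Let $P\in K_Y$ lie outside the pair. Adding a fixed number of wins on $X$ moves every $X$-state into the cone of Lemma~\ref{lem:dom}. Therefore
\[
C(P):=\sup_{X\text{-states }h}\ \frac{L_h(P)}{\kappa B\,\sigma(h)L_h(\beta,\alpha)}<\infty .
\]
Define $C(P)$ symmetrically for $P\in K_X$ outside the pair. Choose a finite or countable dense subset $\{P_i\}$ of $K$ minus the pair, and summable masses $\varepsilon_i>0$ with $\sum_i\varepsilon_iC(P_i)\le1$. Then $\nu=\sum_i\varepsilon_i\delta_{P_i}$ satisfies the conditions of Lemma~\ref{lem:slack}. Thus $\mu_0+\nu$ is a $\Ua$-myopic prior with support $K$. When $K$ is finite, all sufficiently small masses qualify.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seeking}]
Assume \eqref{condS}, and take a symmetric prior with support $K$. It is a mixture of uniform priors on mirror pairs of level $\gamma$. By Theorem~\ref{thm:CLZ}, the rule that plays $X$ exactly when $z(u)\ge z(v)$ is optimal for each of them and every nondecreasing utility. It is therefore optimal for the mixture.

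Conversely, let $\mu$ be a $\Us$-myopic probability measure with support $K$. By Lemmas~\ref{lem:two}--\ref{lem:flat}, $F_K$ vanishes on some $\Pi_y$. Put $K^x=K\cap\{\max(p,q)\ge x\}$, with parts $K_X^x$ and $K_Y^x$. We claim that for $h\in\Omega$,
\begin{equation}\label{upper}
F_K(h)>0\quad\Longrightarrow\quad\max_{K_Y^x}\ell_h\le\max_{K_X^x}\ell_h ,
\end{equation}
where a maximum over the empty set is $-\infty$.

Let $\eta=\min_K|p-q|>0$. By (F1), $h_N=\lfloor Nh\rfloor$ has $m(h_N)>0$ for large $N$, so $X$ is optimal there. Fix $\varepsilon>0$, let $r=N^2$, and use the utility $(S_r-(x-2\varepsilon)r)^+$. For large $N$, a strategy beginning with $X$ has expected regret at least $\eta/2$ at every point of $K_Y$ with $q>x-\varepsilon$. Indeed, its regret is at least $1$ when $p<U_1\le q$ and $S_r^*\ge(x-2\varepsilon)r+1$.

Always playing $Y$ has no regret on $K_Y$ and regret at most $r$ on $K_X^{x-3\varepsilon}$. On the rest of $K_X$ its expected regret is at most $re^{-2\varepsilon^2r}$, by Hoeffding's inequality. Since $L_{h_N}\le1$, the optimality of $X$ gives
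\[
\frac\eta2\int_{K_Y\cap\{q>x-\varepsilon\}}L_{h_N}\,\ud\mu\le r\int_{K_X^{x-3\varepsilon}}L_{h_N}\,\ud\mu+re^{-2\varepsilon^2r}.
\]
Take logarithms, divide by $N$, and let first $N\to\infty$ and then $\varepsilon\to0$. Laplace's principle and compactness give \eqref{upper}.

By (F4) and continuity, the inequality in \eqref{upper} also holds at the zeros of $F_K$ in $\Omega$. By symmetry, so does the reverse inequality. Now take any $(p,q)\in K$ and put $x=\max(p,q)$. Both parts of $K^x$ are then nonempty, and $F_{K^x}$ vanishes on $\Pi_y$. By Lemma~\ref{lem:shadow}, $K^x$ lies in the shadow of one of its own mirror pairs, which has level $y_1/(y_1+y_2)$. This pair has $\alpha\ge x=\max(p,q)$. By part 3) of Lemma~\ref{lem:elem}, $(p,q)$ belongs to the pair. This proves \eqref{condS}.
\end{proof}

We end with two consequences for finitely many hypotheses. The first shows that the additional hypotheses permitted by \eqref{condA} produce no new strategy: they can only break ties.

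\begin{cor}\label{cor:rule}
Let $\mu$ be $\Ua$-myopic with finite support $K$, and let $\mu_0$ be its restriction to the pair in \eqref{condA}. A rule that is optimal under $\mu$ for all $n$ and all $\varphi\in\Ua$ agrees with Feldman's rule for $\mu_0$ wherever $O(h)\ne1$.
\end{cor}

\begin{proof}
By symmetry, let $O(h)>1$. By Lemma~\ref{lem:elem} we can choose $x>\alpha$ with $x<\max(p,q)$ for every hypothesis outside the pair. Use the utility $\varphi(k)=\min(k,xn)$, and define $D(t)$ as in the proof of Lemma~\ref{lem:slack}.

For $t$ in a fixed interval just below $O(h)$, one win on $Y$ leads from $h$ to a $Y$-state of $\theta_t$. Keeping only the paths that use $Y$ throughout, \eqref{slope} and the law of large numbers give $-D'(t)\ge(\kappa-o(1))BL_h(\beta,\alpha)$ uniformly on this interval as $n\to\infty$. Elsewhere $D'\le0$. Hence $\liminf_nD(1)>0$. Under $\mu_0$, every strategy beginning with $Y$ thus falls short of Feldman's rule by an amount bounded away from zero.

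Under any other hypothesis, $\gamma$ lies strictly between $p$ and $q$. Whichever arm is played, $z(u)-z(v)$ has bounded increments and a drift, bounded away from zero, in favor of the better arm. By the Azuma--Hoeffding inequality, Feldman's rule plays the worse arm a total of $J$ times with $EJ<\infty$. Its regret is at most $J$, and almost surely vanishes for large $n$ because $\max(p,q)>x$. Its expected regret therefore tends to zero. So $Y$ is not optimal at $h$ under $\mu$ when $n$ is large.
\end{proof}

The second consequence concerns the classical objective, the expected number of wins. Call $P\in K_X$ and $Q\in K_Y$ an \emph{exceptional pair} if they are not a mirror pair, and either both lie on the line $p+q=1$ or the four coordinates of $\iota(P)-\iota(Q)$ are integer multiples of one real number.

\begin{cor}\label{cor:neutral}
Let $K$ be finite with no exceptional pair. Then $K$ is the support of a prior under which the myopic strategy maximizes the expected number of wins, from every state and at every horizon, if and only if \eqref{condA} holds.
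\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:averse}. For necessity, suppose that an adjacent pair $\{P,Q\}$ is not a mirror pair. By Lemma~\ref{lem:adj} it is the support of a $\U_0$-myopic prior. The posterior log-odds of this prior range over a translate of the additive semigroup generated by the coordinates of $\iota(P)-\iota(Q)$. These coordinates include both signs and lie in no discrete subgroup of $\mathbb R$, so the semigroup is dense.

By Lemma~\ref{lem:closed}, every prior on $\{P,Q\}$ is then $\U_0$-myopic. Kelley's criterion \eqref{kelley} puts both points on the line $p+q=1$, so the pair is exceptional, a contradiction. Thus all adjacent pairs are mirror pairs, and Lemmas~\ref{lem:flat} and~\ref{lem:shadow} give \eqref{condA}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACC} G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.} 76 (1992), 421--435.

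\bibitem{AK} R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. \emph{Duke Math. J.} 19 (1952), 349--357.

\bibitem{Berry} D. A. Berry. A Bernoulli two-armed bandit. \emph{Ann. Math. Statist.} 43 (1972), 871--897.

\bibitem{BJK} R. N. Bradt, S. M. Johnson and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. \emph{Ann. Math. Statist.} 27 (1956), 1060--1074.

\bibitem{CLZ} Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821 (2022).

\bibitem{FvZ} J. Fabius and W. R. van Zwet. Some remarks on the two-armed bandit. \emph{Ann. Math. Statist.} 41 (1970), 1906--1916.

\bibitem{Feldman} D. Feldman. Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33 (1962), 847--856.

\bibitem{Kelley} T. A. Kelley. A note on the Bernoulli two-armed bandit problem. \emph{Ann. Statist.} 2 (1974), 1056--1062.

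\bibitem{NR} M. Nouiehed and S. M. Ross. A conjecture on the Feldman bandit problem. \emph{J. Appl. Probab.} 55 (2018), 318--324.

\bibitem{Rodman} L. Rodman. On the many-armed bandit problem. \emph{Ann. Probab.} 6 (1978), 491--498.

\bibitem{SXZ} A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010 (2025).

\end{thebibliography}

\end{document}
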